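# Sharp Rates and Arbitrarily Slow Convergence for Arbitrage-Free Regularization of Affine Term-Structure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrage-free regularization, due to Kratsios and Hyndman, replaces the projection of a factor model onto the arbitrage-free models by a penalized problem with parameter $\lambda$. We study how fast its optimal value converges over the full class of affine term-structure models driven by a given diffusion. In general there is no rate. For any $\varepsilon(\lambda)\to0$ we construct a seven-factor diffusion and an open set of targets for which the error is at least $\varepsilon(\lambda)$ for all large $\lambda$. The same holds for any penalty that increases with $\lambda$ and is continuous at zero in the uniform norm of the drift residual. We also find sharp rates for bounded targets and non-degenerate volatility factors that do not enter each other's drift. For the quadratic problem with exponential weights, the rate is $\lambda^{-1}$ if the real-valued factors mean-revert, and $\lambda^{-1/2}$ if they also have a semisimple unit root with stochastic volatility. Sharp rates are given for the other exponents and weights of the method as well.

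*Keywords:* Arbitrage-Free Regularization, Affine Term Structure, Riccati Equations, Error Bounds, Moment Explosion, Quasi-Periodic Potentials.

## 1 Introduction

Factor models of the forward-rate curve are often chosen for their empirical fit, and they need not be arbitrage-free. The Nelson–Siegel family is the standard example [5], and a correction specific to it is given in [2]. Kratsios and Hyndman [14] proposed a general correction: minimize the distance to the given model plus a penalty on the violation of the HJM drift condition. Their Theorems 2.5 and 3.1 state that the closest arbitrage-free model is recovered as the penalty parameter $\lambda$ tends to infinity. The argument uses $\Gamma$-convergence and gives no rate.

No-arbitrage conditions have since been built into the training of other yield-curve models [7, 16]. For call-price surfaces, it is pointed out in [15] that penalties cannot certify the absence of static arbitrage. We know of no earlier rate, or lower bound on the rate, for the problem of [14].

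The first objective of this paper is to show that the affine convergence theorem of [14] cannot be made quantitative (Theorem 3.7). The example has one square-root factor and six real-valued factors, and only three frequencies in its drift depend on the rate to be defeated. The error is visible at maturity zero: the fitted short rate approaches the set of short rates with finite bond prices arbitrarily slowly (Corollary 3.8).

The second objective is to find the best rate when such oscillations are excluded. The problem has an exponent $p\ge1$ and a maturity weight $e^{-u^\kappa}$ with $\kappa\geq1$; the implementation in [14] uses $p=2$ and $\kappa=1$. The worst-case error in the optimal value is as follows.

| Drift matrix of the real-valued factors | Order of the error | $p=2,\ \kappa=1$ |
|---|---|---|
| Stable | $\lambda^{-1/(p-1)}+(\lambda\log\lambda)^{-2/\kappa}$ | $\lambda^{-1}$ |
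| Stable apart from a semisimple eigenvalue $0$ | $\lambda^{-2/(3p-2)}+(\lambda\log\lambda)^{-2/(3\kappa)}$ | $\lambda^{-1/2}$ |
| Imaginary eigenvalues allowed | arbitrarily slow | arbitrarily slow |

Here $\lambda^{-1/0}$ means $0$. The upper bounds (Theorem 2.4) require a bounded target and non-degenerate volatility. When $\kappa=1$, they also require that the volatility factors do not enter each other's drift. They are attained by a CIR factor and by a Heston pair of factors (Theorem 3.3). In particular, the penalty with $p=1$ need not be exact at any finite $\lambda$.

The lower bounds come from explosion of the Riccati equations. Their non-explosion regions are studied in [6, 8, 11], and explicit explosion times for one volatility factor are given in [1, 12]. The exponent $2$ in the first row can be anticipated from those formulas. These works concern exact solutions, whereas our upper bounds need an error bound for approximate solutions of a system.

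### 1.1 Background

We first recall the facts about affine models and Schrödinger operators that will be used.

#### 1.1.1 Affine Term-Structure Models

Let $d=m+n$, $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,d\}$. The factor process $\beta$ is an affine diffusion on $\mathbb R_+^m\times\mathbb R^n$, with drift $b_0+\sum_k\beta^kb_k$ and diffusion matrix $a_0+\sum_k\beta^ka_k$. Its first $m$ coordinates are the *volatility factors*.

A *model* is a continuous map $\phi=(\phi_0,\dots,\phi_d):[0,\infty)\to\mathbb R^{1+d}$. It represents the forward rate $\phi_0(u)+\sum_k\beta_t^k\phi_k(u)$ at time to maturity $u$, so $c=\phi(0)$ gives the short rate. Put $\Phi(u)=\int_0^u(\phi_1,\dots,\phi_d)$ and define the *drift residual*

$$
R(\phi)=\phi-\phi(0)-G(\Phi),\qquad G_k(\Phi)=b_k\cdot\Phi-\tfrac12\Phi^\top a_k\Phi,\quad 0\le k\le d .
$$

The model is *arbitrage-free* if $R(\phi)\equiv0$; this is the HJM drift condition. Let $\mathcal C$ be the set of vectors $\phi(0)$ of arbitrage-free models. By [6, Theorem 4.1], these are exactly the short rates giving finite bond prices for all maturities and initial states.

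With $y=-\Phi$ and $\theta=-(c_1,\dots,c_d)$, we have

$$
y'=\theta+F(y)-(R_1,\dots,R_d),\qquad y(0)=0,\qquad F_k(y)=b_k\cdot y+\tfrac12y^\top a_ky. \tag{1}
$$

For $(v,z)\in\mathbb R^m\times\mathbb R^n$, the admissibility conditions [6, Theorem 3.2] give

$$
F_J(v,z)=Az,\qquad F_i(v,z)=\tfrac12\sigma_i^2v_i^2+v_i\,\varrho_i\cdot z+(Bv)_i+h_i(z)\quad(i\in I). \tag{2}
$$

Here $A$ and $B$ are the transposed diagonal blocks of the drift matrix, $B$ has non-negative off-diagonal entries, and each $h_i$ is a polynomial of degree at most two.

The Kamke–Müller comparison theorem [18] therefore applies. Suppose that $z$ is continuous, $v'=\theta_I+F_I(v,z)$, and $X$ is continuous and piecewise $C^1$ with $X'\ge\theta_I+F_I(X,z)$ and $X(0)\geq v(0)$. Then $v\le X$ componentwise for as long as both exist.

#### 1.1.2 Schrödinger Operators

For bounded continuous $W:\mathbb R\to\mathbb R$, let

$$
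E(W)=\inf\Big\{\int_{\mathbb R} |f'|^2+W|f|^2:\ f\in H^1(\mathbb R),\ \|f\|_2=1\Big\}.
$$

Let $E_S(W)$ be the same infimum over functions supported in $[-S,S]$. We use the IMS localization identity [3, Chapter 3] in the form

$$
\big((f\cos\vartheta)'\big)^2+\big((f\sin\vartheta)'\big)^2=(f')^2+(\vartheta')^2f^2. \tag{3}
$$

The gluing argument of Section 2 is a version of this identity for the nonlinear system (2).

### 1.2 The Regularization Gap

Fix $p,\kappa\ge1$ and the probability measure $\mu(du)=e^{-u^\kappa}du/\Gamma(1+1/\kappa)$ on $[0,\infty)$. The loss and penalty of [14, Theorem 3.1] are

$$
\ell(f)=\|f\|^p=\int_0^\infty\!\!\int_{\mathbb R^d}\Big|f_0(u)+\sum_{k=1}^d\beta^kf_k(u)\Big|^pe^{-u^\kappa-|\beta|^\kappa}d\beta\,du,
$$

$$
\operatorname{AF}^\lambda(\phi)=\lambda\bigg(\int\Big(\sum_{k=0}^d|R_k(\phi)|^p\Big)^\lambda d\mu\bigg)^{1/\lambda},\qquad\lambda\ge2 .
$$

The norm $\|\cdot\|$ is equivalent to that of $L^p(\mu;\mathbb R^{1+d})$. For a target $\varphi$ and a hypothesis class $\mathcal H$, set

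$$
\mathcal V_\infty=\inf\{\ell(\varphi-\phi):\phi\in\mathcal H,\ R(\phi)\equiv0\}, \tag{AFProj}
$$

$$
\mathcal V_\lambda=\inf\{\ell(\varphi-\phi)+\operatorname{AF}^\lambda(\phi):\phi\in\mathcal H\}. \tag{AFReg}
$$

We study $\operatorname{gap}(\lambda)=\mathcal V_\infty-\mathcal V_\lambda$, which is non-negative and non-increasing.

Call $\phi\in\mathcal H$ a *near-minimizer* if its objective in (AFReg) is at most $\mathcal V_\lambda+\frac12\operatorname{gap}(\lambda)$. This includes every minimizer. By the triangle inequality, a near-minimizer $\phi$ and any arbitrage-free $\psi\in\mathcal H$ satisfy

$$
\operatorname{gap}(\lambda)\le2p\,\mathcal V_\infty^{1-1/p}\,\|\phi-\psi\| .
$$

A lower bound on the gap thus also bounds from below the distance from the regularized model to every arbitrage-free model in $\mathcal H$.

**Notation 1.1.** $C_b^\infty$ is the space of smooth models that are bounded together with all their derivatives. The letter $C$ denotes a positive constant that may change from line to line. It never depends on $\lambda$, $T$, $\rho$ or $\delta$.

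**Assumption 1.2.** Throughout the paper:

1. The target $\varphi$ is a bounded model.
2. $\mathcal H$ is a set of models containing $C_b^\infty$.

Nelson–Siegel targets and the weighted Sobolev class of [14, Theorem 3.1] satisfy these conditions. Section 2 proves the upper bounds and Section 3 the lower bounds.

## 2 A General Upper Bound for (AFReg)

The proof has two parts. A small penalty forces a small residual on a long interval of maturities. A model with such a residual is then shown to be close to one that is arbitrage-free at all maturities.

**Lemma 2.1.** Suppose that $\ell(\varphi-\phi)+\operatorname{AF}^\lambda(\phi)\le\mathcal V_\infty$. Write $R=R(\phi)$ and $\operatorname{AF}^\lambda(\phi)=\lambda\rho_0^p$. Then

$$
\rho_0\le C\lambda^{-1/p},\qquad\|R\|\le C\rho_0,\qquad\int_u^{u+1}|R|\le C\rho_0e^{(u+1)^\kappa/(p\lambda)},\qquad|\phi(0)|\le C .
$$

The constant depends only on $p,\kappa,d$ and on bounds for $\|\varphi\|$ and the coefficients $a_k,b_k$.

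*Proof.* The zero model is arbitrage-free, so $\mathcal V_\infty\le\|\varphi\|^p$. This gives the first bound and $\|\phi\|\le2\|\varphi\|$. Since $\rho_0$ is the $L^{p\lambda}(\mu)$-norm of $(\sum_k|R_k|^p)^{1/p}$, the next two bounds follow from Hölder's inequality. Finally, $\Phi$ is bounded on $[0,1]$, and we integrate $\phi(0)=\phi-G(\Phi)-R$ over that interval. ∎

The rest of this section requires the following assumption.

**Assumption 2.2.** For each $i\in I$, the matrix $a_i$ is positive definite on $\mathbb Re_i\oplus\ker A$, and one of the following holds.

- **(S)** All eigenvalues of $A$ have negative real part. In this case set $(\nu,\alpha)=(2,1)$.
- **(U)** $m\ge1$, zero is a semisimple eigenvalue of $A$, and all other eigenvalues have negative real part. In this case set $(\nu,\alpha)=(1,2/3)$.

Under (S), the condition on $a_i$ just says that $\sigma_i^2>0$. The volatility factors need not mean-revert.

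**Proposition 2.3 (Error Bound).** Let Assumption 2.2 hold and fix $M_0$. There are $C,\delta_0>0$ with the following property. Suppose that $|\phi(0)|\le M_0$ and

$$
\int_u^{u+1}|R(\phi)|\le\rho\quad(0\le u\le T-1),\qquad\delta:=(\rho+T^{-\nu})^\alpha\le\delta_0 .
$$

Put $L=\delta^{-1/2}/4$. Then there is an arbitrage-free $\psi\in C_b^\infty$ with $\sup|\psi|\le C$ and

$$
|\phi(u)-\psi(u)|\le|R(\phi)(u)|+C\delta e^{Cu}\qquad(0\le u\le L). \tag{4}
$$

If $B$ is diagonal, $e^{Cu}$ can be replaced by $e^{\eta u}$ for any fixed $\eta>0$, with $C$ and $\delta_0$ depending on $\eta$.

*Proof.* For small $\delta_0$ we have $\rho\le\delta$ and $3L\le T-1$.

*Step 1: a priori bounds.* Let $\xi(u)=\int_0^ue^{s-u}(R_1,\dots,R_d)(s)\,ds$, so that $|\xi|\le2\rho$ on $[0,T]$. Write $(v,z)=y+\xi$. By (1),

$$
(v,z)'=\theta+F\big((v,z)-\xi\big)-\xi .
$$

Let $P$ be the spectral projection of $A$ onto $\ker A$. Since $z'=\theta_J+Az+O(\rho)$, the component $(1-P)z$ is bounded on $[0,T]$, and $(Pz)'=P\theta_J+O(\rho)$. The assumption on $a_i$ gives

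$$
v_i'\ge C^{-1}(v_i^2+|Pz|^2)-C+\sum_{k\ne i}B_{ik}v_k .
$$

If $\min_kv_k$ reached a large negative level, then at the first such time the minimizing coordinate would have positive derivative. This is impossible, so $v\ge-C$ and

$$
v_i'\ge C^{-1}(v_i^2+|Pz|^2)-C. \tag{5}
$$

A sufficiently large value of $v_i$ would now force explosion within one unit of time. Hence $|v|\le C$ on $[0,T-1]$.

In case (U), integrate (5) over unit intervals. As $Pz$ is Lipschitz, this gives $|Pz|\le C$ on $[0,T-1]$. Evaluating at $T-1$ yields

$$
|P\theta_J|\le C(\rho+T^{-1})=C\delta^{3/2}.
$$

In both cases, put $\hat\theta_J=(1-P)\theta_J$ and solve $\hat z'=\hat\theta_J+A\hat z$ with $\hat z(0)=0$. Then $\hat z'$ decays exponentially. On $[0,3L]$ we have $|z-\hat z|\le C\rho+C\delta^{3/2}L\le C\delta$, and therefore

$$
v'=\theta_I+F_I(v,\hat z)+O(\delta)\qquad\text{on }[0,3L]. \tag{6}
$$

*Step 2: gluing a global supersolution.* Define $X=v$ on $[0,2L]$. For $u=(k+2)L+s$, with $k=0,1,\dots$ and $0\le s\le L$, define

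$$
X(u)=\cos^2\!\vartheta\;v^+(s)+\sin^2\!\vartheta\;v^-(s),
$$

where $v^+(s)=v(2L+s)$, $v^-(s)=v(L+s)$ and $\vartheta=\pi s/(2L)$. The function $X$ is bounded. It is continuous because it equals $v(2L)$ at every junction.

On $[L,\infty)$, the function $\hat z$ varies by at most $Ce^{-L/C}\le C\delta$. Thus both $v^\pm$ satisfy (6) with $\hat z$ evaluated at $u$. Put $Y_i=\sin\vartheta\cos\vartheta\,(v_i^+-v_i^-)$. By (2),

$$
\cos^2\!\vartheta\,F_i(v^+,\hat z)+\sin^2\!\vartheta\,F_i(v^-,\hat z)=F_i(X,\hat z)+\tfrac12\sigma_i^2Y_i^2 .
$$

Consequently, for a constant $C_1$,

$$
\begin{aligned}
X_i'-\theta_i-F_i(X,\hat z)&\ge\tfrac12\sigma_i^2Y_i^2-\frac\pi LY_i-C\delta\\
&\ge-\frac{\pi^2}{2\sigma_i^2L^2}-C\delta\ \ge\ -C_1\delta .
\end{aligned}
$$

The final bound also holds on $[0,2L]$, by (6).

Set $\hat\theta_i=\theta_i-C_1\delta$ and solve $\hat v'=\hat\theta_I+F_I(\hat v,\hat z)$ with $\hat v(0)=0$. Comparison gives $\hat v\le X$, and the argument of Step 1 gives $\hat v\ge-C$. So $(\hat v,\hat z)$ is a bounded global solution of the Riccati system. It defines an arbitrage-free $\psi\in C_b^\infty$ with $\psi(0)=(\phi_0(0),-\hat\theta)$.

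By (6) and Gronwall's inequality, $|v-\hat v|\le C\delta e^{Cu}$ on $[0,L]$. Estimate (4) now follows from

$$
\phi-\psi=R(\phi)+\phi(0)-\psi(0)+G(\Phi)-G(\Psi),\qquad \Psi=-(\hat v,\hat z).
$$

*Step 3: diagonal $B$.* The equations for the $v_i$ decouple, and we choose each $\hat\theta_i$ more carefully. Fix $i$ and put $x=\frac12(\sigma_i^2v_i+B_{ii}+\varrho_i\cdot\hat z)$. Then (6) becomes

$$
x'=x^2-q(u)+r(u),\qquad|r|\le C_2\delta\quad\text{on }[0,3L],
$$

where $|q(u)-q_\infty|\le Ce^{-u/C}$ for a bounded constant $q_\infty$.

For $|t|\le C_2\delta$, let $x_t'=x_t^2-q+t$ with $x_t(0)=x(0)$. This is the exact equation with $\hat\theta_i=\theta_i+2t/\sigma_i^2$. Its global solutions are uniformly bounded. After enlarging $C_2$, Step 2 shows that $x_{-C_2\delta}$ is global, and it lies below $x$. The difference $e=x-x_t$ satisfies

$$
e'=(x+x_t)e+O(\delta),\qquad e(0)=0. \tag{7}
$$

It suffices to find a global $x_t$ with $|e|\le C\delta e^{\eta u}$ on $[0,L]$.

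Let $\zeta=\eta/4$. Choose a constant $u_0$, and reduce $\delta_0$, so that $u_0\le L$ and $|q-q_\infty|+C_2\delta\le\zeta^2/4$ on $[u_0,\infty)$. Every global $x_t$ has $|e|\le C\delta$ on $[0,u_0]$.

Suppose first that $q_\infty\le2\zeta^2$. Then $x'\ge x^2-9\zeta^2/4$ after $u_0$. For small $\delta_0$ this forces $x\le2\zeta$ on $[u_0,L]$, since otherwise $x$ would explode before $3L$. Take $t=-C_2\delta$. The coefficient in (7) is at most $\eta$ on $[u_0,L]$, which gives the claim.

Suppose now that $q_\infty>2\zeta^2$. After $u_0$, the functions $x$ and $x_t$ can cross the level $\zeta$ only downwards. If $x(u_0)\le\zeta$, take $t=-C_2\delta$ again. Otherwise, let $u_1$ be the first time in $(u_0,3L]$ at which $x=\zeta$, with $u_1=3L$ if there is none.

Let $t\in[-C_2\delta,C_2\delta]$ be the largest number for which $x_t$ is global and $x_t(u_1)\le x(u_1)$. It exists because these conditions define a non-empty closed set. We claim that $x_t(u_1)\ge\zeta$. If not, comparison with $x$ shows that $t<C_2\delta$. Slightly larger parameters then also give solutions below $\zeta$ at $u_1$. These solutions are global, which contradicts maximality.

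Thus $x,x_t\ge\zeta$ on $[u_0,u_1]$. Integrating (7) backwards gives

$$
|e(u)|\le|e(u_1)|\,e^{-2\zeta(u_1-u)}+C\delta\qquad(u_0\le u\le u_1).
$$

If $u_1=3L$, this is at most $C\delta$ on $[u_0,L]$. If $u_1<3L$, then $e(u_1)=0$ and both solutions stay below $\zeta$ afterwards. Integrating (7) forwards from $u_1$ completes the proof. ∎

An error bound is turned into a rate by balancing it against the penalty, as is usual in mathematical programming (see [17]). Here the horizon $T$ must be optimized too.

**Theorem 2.4.** Let Assumption 2.2 hold, and suppose that $\kappa>1$ or that $B$ is diagonal. Then, for all large $\lambda$,

$$
\operatorname{gap}(\lambda)\le C\,\mathfrak r(\lambda),\qquad\mathfrak r(\lambda):=\lambda^{-\alpha/(p-\alpha)}+(\lambda\log\lambda)^{-\nu\alpha/\kappa}.
$$

The first term of $\mathfrak r$ is omitted when $p=\alpha=1$.

*Proof.* Let $\phi$ have objective $\mathcal V_\infty-\Delta$ with $\Delta\ge0$. We must show that $\Delta\le C\mathfrak r(\lambda)$.

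By Lemma 2.1, Proposition 2.3 applies with $\rho=C\rho_0e^{T^\kappa/(p\lambda)}$ whenever the resulting $\delta$ is small. This holds for large $\lambda$ for both choices of $T$ below. If $\kappa>1$, then $e^{Cu}\in L^p(\mu)$. If $\kappa=1$, use the refined estimate with $\eta=1/(2p)$. Splitting the norm at $L$ gives

$$
\mathcal V_\infty^{1/p}\le\|\varphi-\psi\|\le\|\varphi-\phi\|+C\rho_0+C\delta+Ce^{-L/p}\le\|\varphi-\phi\|+C\delta .
$$

Hence

$$
0\le\Delta\le C\big(\rho_0e^{T^\kappa/(p\lambda)}+T^{-\nu}\big)^\alpha-\lambda\rho_0^p. \tag{8}
$$

The choice $T=\lambda^{1/\kappa}$ yields

$$
0\le\Delta\le C\rho_0^\alpha+C\lambda^{-\nu\alpha/\kappa}-\lambda\rho_0^p. \tag{9}
$$

If $(p-\alpha)\nu\ge\kappa$, maximizing over $\rho_0$ gives $\Delta\le C\lambda^{-\alpha/(p-\alpha)}$.

Suppose that $(p-\alpha)\nu<\kappa$. By (9), either $\lambda\rho_0^p\le C\rho_0^\alpha$ or $\lambda\rho_0^p\le C\lambda^{-\nu\alpha/\kappa}$. Either inequality gives $\rho_0\le C\lambda^{-\nu/\kappa-2\gamma}$ for a fixed $\gamma>0$. (When $p=\alpha$, the first forces $\rho_0=0$.) Now take $T^\kappa=p\gamma\lambda\log\lambda$ in (8) to obtain $\Delta\le C(\lambda\log\lambda)^{-\nu\alpha/\kappa}$. ∎

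We next show that both rates are attained, and that no rate survives once $A$ may have imaginary eigenvalues.

## 3 Lower Bounds for Bond Pricing

All three examples use a target whose short rate lies outside $\mathcal C$. Moving towards it lowers the loss but can cause an explosion at a distant maturity. The lower bounds follow by preventing that explosion with a small residual.

### 3.1 A Common Construction

Let $Z$ be a standard Brownian motion in $\mathbb R^{1+n}$, and let $\tau\in(0,1]$. Consider the admissible affine diffusion

$$
\begin{aligned}
d\beta^1&=\tau(1-2K\beta^1)\,dt+\tau\sqrt{2\beta^1}\,dZ^1,\\
d\beta^J&=\tau(l\beta^1+\Omega^\top\beta^J)\,dt+\tau\sqrt{2\varsigma\beta^1}\,dZ^J .
\end{aligned}
$$

Describe a model by the path $(x(s)+K,z(s))=-\tau\Phi(s/\tau)$, and put $h(z)=l\cdot z+\varsigma|z|^2$. The drift condition for $\phi_1,\dots,\phi_d$ becomes

$$
x'=x^2-W,\qquad z'=\theta_J+\Omega z,\qquad W=K^2-\theta_1-h(z), \tag{10}
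$$

with $(x,z)(0)=(-K,0)$.

Conversely, fix $c=(c_0,-\theta)$ and a smooth path from $(-K,0)$ that solves (10) near $0$. Together with $\phi_0=c_0+G_0(\Phi)$, it defines a model with $\phi(0)=c$ and $R_0=0$. Up to sign, the other components of the residual at $u$ are the defects in (10) at $s=\tau u$.

Choose $K_0\ge1$, depending only on $p,\kappa,d$, such that

$$
\int_0^1|f|\le K_0\|f\|,\qquad\|f\|\le K_0\sup|f| .
$$

Set $D=16K_0^2$, $M=2D$ and $K=\sqrt{D+30}$. Let $\bar c=(0,-\bar\theta)$, where $\bar\theta_1=K^2+1$. The remaining data are as follows.

| Model | $n$ | $\Omega$ | $h(z)$ | $\bar\theta_J$ |
|---|---|---|---|---|
| 1 (CIR) | $0$ | – | $0$ | – |
| 2 (Heston) | $1$ | $0$ | $z^2-z$ | $0$ |
| 3 (cyclical) | $6$ | $\bigoplus_{j=1}^3\begin{pmatrix}0&-\omega_j\\ \omega_j&0\end{pmatrix}$ | $z\cdot z/M^2$ | $(M,0,M,0,M,0)$ |

In Model 3, $\omega\in[1,2]^3$. The set of targets is the open ball

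$$
\mathcal T=\{\varphi\text{ a bounded model}:\|\varphi-\bar c\|<1/(8K_0)\}
$$

around the constant loadings $\bar c$. It does not depend on $\omega$.

In Model 2, a global solution of (10) must have $\theta_2=0$, since otherwise $W\to-\infty$. So in all three models, global solutions have $h(z)\ge0$, and therefore

$$
c\in\mathcal C\quad\Longrightarrow\quad\theta_1\le K^2. \tag{11}
$$

Let $\mathcal B=\{c:|c-\bar c|\le D\}$, intersected with $\{c_2=0\}$ in Model 2. For $c\in\mathcal B$, write $W_c$ for the potential in (10), defined on all of $\mathbb R$. It is constant in Models 1 and 2. In Model 3, let $\theta_{(j)}\in\mathbb R^2$ be the $j$-th block of $\theta_J$. Then

$$
W_c(s)=K^2-\theta_1-\sum_{j=1}^3r_j(1-\cos\omega_js),\qquad r_j=\frac{2|\theta_{(j)}|^2}{M^2\omega_j^2}\in\Big[\frac18,\frac92\Big]. \tag{12}
$$

In every case, $|W_c|\le K^2-2$ and $|z|\le6M$.

The next lemma is a form of the classical link between Riccati equations and disconjugacy [10, Chapter XI].

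**Lemma 3.1.** Let $W$ be continuous with $|W|\le K^2-1$, and let $x'=x^2-W$ with $x(0)=-K$.

1. If $x$ exists on $[0,\infty)$, then $|x|\le K$ there.
2. If $E(W)\ge0$, then $x$ exists on $[0,\infty)$.
3. If $x$ exists on $[0,\infty)$ and $W$ is almost periodic, then $E(W)\ge0$.

*Proof.* We have $x'\ge x^2-K^2+1$. So $x$ cannot fall below $-K$, and it explodes if it exceeds $K$. This proves (1), and also shows that $x$ explodes in finite negative time.

Write $x=-f'/f$, where $f''=Wf$. Then $f$ has a zero $s_0<0$. Explosion in positive time would give a zero $s_1>0$, and $f\mathbf 1_{[s_0,s_1]}$ would have zero energy. If $E(W)\ge0$, this function minimizes the energy, so it solves the equation weakly on $\mathbb R$ and is $C^1$. This contradicts $f'(s_1)\ne0$ and proves (2).

For (3), every real $f\in C_c^\infty(0,\infty)$ satisfies $\int (f')^2+Wf^2=\int(f'+xf)^2\ge0$. Translation by large almost periods extends the inequality to $C_c^\infty(\mathbb R)$. ∎

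Call $\phi\in C_b^\infty$ *$T$-consistent* if $R(\phi)=0$ on $[0,T]$ and, everywhere, $|R(\phi)|\le1$, $|x|\le K$ and $|z|\le6M$. An arbitrage-free model with $\phi(0)\in\mathcal B$ is $T$-consistent for all $T$.

**Lemma 3.2 (Descent).** There are $\tau,T_0,C>0$, depending only on $p$ and $\kappa$, such that the following holds for every $\varphi\in\mathcal T$. Problem (AFProj) has a solution $\phi^*$, and $c^*=\phi^*(0)\in\mathcal B$. Put

$$
c^\delta=c^*+\delta(\bar c-c^*).
$$

If $T\ge T_0$, $T^{-3}\le\delta\le1$, and $\phi$ is $T$-consistent with $|\phi(0)-c^\delta|\le\tau\delta$, then

$$
\ell(\varphi-\phi)\le\mathcal V_\infty-\delta/C .
$$

*Proof.* Constants in this proof do not depend on $\tau$, which will be taken small. Write $\phi^\sharp=\phi-\phi(0)$. Then $\phi^\sharp=G^1(\tau\Phi)+R(\phi)$, where $G^1$ is the polynomial $G$ for $\tau=1$.

An arbitrage-free $\psi$ with $\psi(0)\in\mathcal B$ has $|\psi^\sharp(u)|\le C\tau u$, so $\|\psi^\sharp\|\le C\tau$. For two $T$-consistent models, Gronwall's inequality in (10) gives

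$$
|\phi^\sharp(u)-\psi^\sharp(u)|\le C|\phi(0)-\psi(0)|\,\tau ue^{C\tau u}\qquad(u\le T).
$$

The difference is bounded for $u>T$. For small $\tau$ and $T\geq1$, it follows that

$$
\|\phi^\sharp-\psi^\sharp\|\le C\tau|\phi(0)-\psi(0)|+Ce^{-T/p}. \tag{13}
$$

Lowering $\bar\theta_1$ by $13$ gives $W\ge0$, and hence an arbitrage-free model. Thus $\mathcal V_\infty^{1/p}<14K_0$ for small $\tau$.

Now let $\psi$ be any arbitrage-free model with $\|\varphi-\psi\|\le14K_0$. Then $\int_0^1|\psi-\bar c|\le15K_0^2$. Its primitive is therefore bounded on $[0,1]$, so $|\psi^\sharp|\le C\tau$ there. This gives $|\psi(0)-\bar c|\le D$.

The set $\mathcal C\cap\mathcal B$ is compact by Lemma 3.1(1), and the loss is continuous on it by (13). So $\phi^*$ exists. By (11), $|\bar c-c^*|\ge1$, and hence

$$
\|\varphi-\phi^*\|\ge\frac1{K_0}-\frac1{8K_0}-C\tau\ge\frac3{4K_0}.
$$

Finally, we have the identity

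$$
\varphi-\phi=(1-\delta)(\varphi-\phi^*)+\delta(\varphi-\bar c-\phi^{*\sharp})-(\phi^\sharp-\phi^{*\sharp})+(c^\delta-\phi(0)).
$$

Together with (13), it gives

$$
\begin{aligned}
\|\varphi-\phi\|&\le\|\varphi-\phi^*\|-\delta\Big(\frac5{8K_0}-C\tau\Big)+Ce^{-T/p}\\
&\le\|\varphi-\phi^*\|-\frac\delta{2K_0}
\end{aligned}
$$

for small $\tau$ and large $T_0$. Taking $p$-th powers proves the claim. ∎

From now on $\tau$ is fixed as in this lemma. We also fix a smooth $\vartheta:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$. Put

$$
\chi_T(s)=\cos^2\vartheta(|s|/T).
$$

### 3.2 Models 1 and 2: CIR and Heston Factors

Model 1 satisfies (S) and Model 2 satisfies (U). Each has a single volatility factor, so Theorem 2.4 applies for every $\kappa\ge1$. The exponent $2/3$ in Model 2 is the usual scaling of slow passage through a saddle-node [9].

**Theorem 3.3.** Let $p,\kappa\ge1$ and $\varphi\in\mathcal T$. In Models 1 and 2, with the respective values of $(\nu,\alpha)$,

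$$
C^{-1}\mathfrak r(\lambda)\le\operatorname{gap}(\lambda)\le C\,\mathfrak r(\lambda)\qquad\text{for all large }\lambda .
$$

*Proof.* Only the lower bound remains. For $\delta\le1$, the solution of $x'=x^2+\delta$ with $x(0)=-K$ is negative until time $\delta^{-1/2}\arctan(K\delta^{-1/2})>\delta^{-1/2}$. By comparison, the solution of $x'=x^2-W$ from $-K$ stays negative forever if

$$
W\ge-\delta\ \text{ on }[0,\delta^{-1/2}],\qquad W\ge0\ \text{ on }[\delta^{-1/2},\infty). \tag{14}
$$

By (11) and $\bar\theta_1=K^2+1$, the constant $W_{c^\delta}$ is at least $-\delta$.

In Model 1, take $\delta=(2T)^{-2}$ and $\phi(0)=c^\delta$. Solve the equation for $x$ with

$$
W=W_{c^\delta}+\delta(1-\chi_T).
$$

Condition (14) holds, and the residual is at most $\delta$.

In Model 2, take $\delta=(8T)^{-2/3}$. Let $\phi(0)$ agree with $c^\delta$, except that $\theta_2=1/(4T)$. This change is at most $\tau\delta$ for large $T$. Set

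$$
z(s)=\frac1{4T}\int_0^s\chi_T,
$$

and solve the equation for $x$ exactly. The residual is at most $1/(4T)$. Since $0\le z\le1/2$,

$$
W=W_{c^\delta}+z-z^2\ge-\delta+z/2 .
$$

The right side is non-negative for $s\ge8T\delta=\delta^{-1/2}$, so (14) holds again.

In both cases, Lemma 3.1(1) shows that we have a $T$-consistent model with $|R|\le T^{-\nu}$. Since $\mu([T,\infty))\le e^{-T^\kappa}$, Lemma 3.2 gives

$$
\operatorname{gap}(\lambda)\ge C^{-1}T^{-\nu\alpha}-C\lambda T^{-\nu p}e^{-T^\kappa/\lambda}
$$

for all large $T$. The choice $T^\kappa=2\lambda\log\lambda$ gives the second term of $\mathfrak r(\lambda)$. If $p>\alpha$, the choice $T^{\nu(p-\alpha)}=2C^2\lambda$ gives the first. ∎

### 3.3 Model 3: Cyclical Factors

By Lemma 3.1, a vector $c\in\mathcal B$ lies in $\mathcal C$ exactly when $E(W_c)\ge0$. We will choose frequencies for which the finite-horizon quantity $E_S(W_c)$ approaches $E(W_c)$ arbitrarily slowly. This must hold uniformly in the amplitudes, because the optimizer chooses them. Throughout this subsection,

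$$
V(s)=\sum_{j=1}^3r_j\cos\omega_js,\qquad r\in[1/8,5]^3,\quad\omega\in[1,2]^3 .
$$

#### 3.3.1 Choosing the Frequencies

The first lemma is a Fourier-space analogue of the fact that an odd cycle breaks the symmetry between the two ends of the spectrum of a connected graph (see [4]).

**Lemma 3.4.** For each integer $N\ge1$ there is $\gamma(N)\in(0,1]$, independent of $r$, $\omega$ and $S$, with the following property. Suppose that $k\in\mathbb Z^3$ has odd length $|k|_1\le N$ and that $S|k\cdot\omega|\le\gamma(N)$. Then

$$
E_S(V)\ge E(-V)+\gamma(N).
$$

*Proof.* Put $\eta=E_S(V)-E(-V)$; we may assume that $\eta\le1$. Let $f$ be the normalized positive Dirichlet ground state of $V$ on $[-S,S]$, extended by zero. It is even, so its unitary Fourier transform $\hat f$ is real. Let $g=|\hat f|$.

Since $|V|\le15$ and $|E(-V)|\le15$, we have $\int\xi^2g^2\le31$. Hence

$$
\|g\|_{L^2[-8,8]}\ge\tfrac12. \tag{15}
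$$

By Plancherel's theorem and the definition of $E(-V)$, the quadratic form

$$
\mathfrak q(H)=\int(\xi^2-E(-V))H(\xi)^2d\xi-\sum_jr_j\int H(\xi)H(\xi+\omega_j)\,d\xi
$$

is non-negative on real functions. Moreover,

$$
\eta=\mathfrak q(g)+2\sum_jr_j\int\big(\hat f(\xi)\hat f(\xi+\omega_j)\big)^+d\xi .
$$

Therefore

$$
\mathfrak q(g)\le\eta,\qquad\int\big(\hat f(\xi)\hat f(\xi+\omega_j)\big)^+d\xi\le4\eta. \tag{16}
$$

Let $\Xi=8+2N$ and $\Lambda=16(\Xi^2+30)$, and define

$$
e(\xi)=(\xi^2-E(-V))g(\xi)-\tfrac12\sum_jr_j\big(g(\xi+\omega_j)+g(\xi-\omega_j)\big).
$$

For $H$ supported in $[-\Xi,\Xi]$, the Cauchy–Schwarz inequality for $\mathfrak q$ gives

$$
\Big(\int eH\Big)^2\le\mathfrak q(g)\,\mathfrak q(H)\le\eta(\Xi^2+30)\|H\|_2^2 .
$$

This bounds $e$ in $L^2$. Using also $g\ge0$ and $r_j\ge1/8$ in the definition of $e$, we obtain

$$
\|e\|^2_{L^2[-\Xi,\Xi]}\le(\Xi^2+30)\eta,\qquad g(\xi\pm\omega_j)\le\Lambda\big(g(\xi)+|e(\xi)|\big)\quad(|\xi|\le\Xi). \tag{17}
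$$

Fix a sequence of $|k|_1$ steps $\pm\omega_j$ with sum $k\cdot\omega$. Starting from $\xi_0=\xi\in[-8,8]$, it defines a path $(\xi_i)$ in $[-\Xi,\Xi]$. Iterating (17) along the path gives

$$
g(\xi)\le\Lambda^N\Big(\min_ig(\xi_i)+\sum_{i\ge1}|e(\xi_i)|\Big).
$$

Either two consecutive values of $\hat f$ on the path have non-negative product, or the signs alternate. In the second case the endpoint values have opposite signs, because the length is odd. In both cases,

$$
\min_ig(\xi_i)\le\sum_{i\ge1}\Big[\big(\hat f(\xi_{i-1})\hat f(\xi_i)\big)^+\Big]^{1/2}+|\hat f(\xi+k\cdot\omega)-\hat f(\xi)| .
$$

The last term has $L^2$-norm at most $S|k\cdot\omega|$, since $f$ is supported in $[-S,S]$. Taking norms in $L^2[-8,8]$ and using (15)–(17), we get

$$
\tfrac12\le\Lambda^N\big(S|k\cdot\omega|+N\Lambda\sqrt\eta\big).
$$

The lemma follows with $\gamma(N)=(4N\Lambda^{N+1})^{-2}$. ∎

To cover every large horizon, we interlace the near-resonances of two frequencies. The device goes back to Khintchine's singular vectors [13].

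**Lemma 3.5.** For every function $\varepsilon(T)\to0$ there is $\omega\in[1,2]^3$ such that

$$
E_{2T}(V)\ge E(V)+\varepsilon(T)
$$

for all large $T$, uniformly in $r\in[1/8,5]^3$.

*Proof.* Start with $n_1=1$ and $n_2=2$. Once $n_j$ is known, put $\gamma_j=\gamma(3\cdot2^{n_j})$. Choose $T_j\ge j$, larger than its predecessors, with $\varepsilon\le\gamma_j$ on $[T_j,\infty)$. Once $T_{j+1}$ is known, choose an integer $n_{j+2}\ge2n_{j+1}$ with

$$
T_{j+1}2^{n_j+2-n_{j+2}}\le\gamma_j .
$$

Define

$$
\omega_1=1,\qquad\omega_2=1+\sum_{j\text{ odd}}2^{-n_j},\qquad\omega_3=1+\sum_{j\text{ even}}2^{-n_j}.
$$

These numbers are rationally independent. Indeed, a relation would give $\sum_jq_j2^{-n_j}\in\mathbb Z$ for a non-zero integer sequence $(q_j)$ of period two. Take a large $j$ with $q_{j+1}\ne0$ and multiply by $2^{n_j}$. The tail after index $j$ would then be a non-zero integer of modulus less than one.

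By Kronecker's theorem, $-V$ is a uniform limit of translates of $V$. Hence $E(-V)=E(V)$.

For each $j$, one of $2^{n_j}\omega_2$ and $2^{n_j}\omega_3$ lies within $2^{n_j+1-n_{j+2}}$ of an odd positive integer $P_j\le2^{n_j+1}$. This gives $k\in\mathbb Z^3$ of odd length $2^{n_j}+P_j\le3\cdot2^{n_j}$ with $2T_{j+1}|k\cdot\omega|\le\gamma_j$. For $T\in[T_j,T_{j+1}]$, Lemma 3.4 yields $E_{2T}(V)-E(V)\ge\gamma_j\ge\varepsilon(T)$. ∎

#### 3.3.2 Results

We now damp the oscillation slowly, before it can cause an explosion.

**Proposition 3.6.** Let $\delta(T)\to0$ with $\delta(T)\ge T^{-2}$. There is $\omega\in[1,2]^3$ with the following property. For every $\varphi\in\mathcal T$ and all large $T$, some $\phi^T\in C_b^\infty$ satisfies

$$
\ell(\varphi-\phi^T)\le\mathcal V_\infty-\delta(T)/C
$$

and

$$
\operatorname{supp}R(\phi^T)\subseteq[T/\tau,2T/\tau],\qquad\sup|\partial_u^iR(\phi^T)|\le C_i/T\quad(i\ge0). \tag{18}
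$$

The constants $C,C_i$ do not depend on $\omega$, $\varphi$ or the function $\delta$.

*Proof.* Apply Lemma 3.5 to $\sqrt{\delta(T)}$. Write $\delta=\delta(T)$ and $\chi=\chi_T$. By (12), the potential $W=W_{c^\delta}$ has the form $w+V$ with $w$ constant.

Lemma 3.1(3) gives $E(W_{c^*})\ge0$, and $\sup|W-W_{c^*}|\le C\delta$. Thus $E(W)\ge-C\delta$. Also $E(V)\le0$, as one sees by dilating a fixed test function. Consequently,

$$
w\ge-C\delta,\qquad E_{2T}(W)\ge\sqrt\delta-C\delta. \tag{19}
$$

Let $\theta$ correspond to $c^\delta$, and put $z_\circ=-\Omega^{-1}\theta_J$. Replace the exact solution $z_\circ-e^{s\Omega}z_\circ$ of the linear equation in (10) by

$$
z(s)=z_\circ-\chi(s)e^{s\Omega}z_\circ .
$$

Its defect is $-\chi'e^{s\Omega}z_\circ$, and we still have $|z|\le6M$. The resulting potential $\widetilde W=K^2-\theta_1-h(z)$ satisfies $|\widetilde W|\le K^2-2$ and

$$
\widetilde W=w+\chi V+\frac{1-\chi^2}2\sum_jr_j\ \ge\ \chi W+(1-\chi)\Big(w+\frac3{16}\Big).
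$$

For real $f\in H^1(\mathbb R)$, let $f_1=f\cos\vartheta(|s|/T)$ and $f_2=f\sin\vartheta(|s|/T)$. The function $f_1$ is supported in $[-2T,2T]$. By (3) and (19),

$$
\int (f')^2+\widetilde Wf^2\ge(\sqrt\delta-C\delta)\|f_1\|_2^2+\Big(\frac3{16}-C\delta\Big)\|f_2\|_2^2-\frac C{T^2}\|f\|_2^2 .
$$

This is non-negative for large $T$, because $T^{-2}\le\delta\to0$.

By Lemma 3.1, the solution of $x'=x^2-\widetilde W$ from $-K$ is global, with $|x|\le K$. The path $(x,z)$ defines a $T$-consistent model $\phi^T$ with $\phi^T(0)=c^\delta$. Its only residual is the defect of $z$, which gives (18). Lemma 3.2 gives the bound on the loss. ∎

The penalty plays no part in this construction, so we can treat a general family. Let $(\Pi_\lambda)_{\lambda\ge2}$ be $[0,\infty]$-valued functionals of a residual $R:[0,\infty)\to\mathbb R^8$, non-decreasing in $\lambda$ and with $\Pi_\lambda(0)=0$. Call the family *regular* if each $\Pi_\lambda$ is continuous at zero for some unweighted Sobolev norm $W^{i,q}(0,\infty)$, with $i\ge0$ and $1<q\le\infty$. The family $\operatorname{AF}^\lambda$ is regular, with $i=0$ and $q=\infty$.

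**Theorem 3.7.** Let $p,\kappa\ge1$, let $(\Pi_\lambda)$ be regular, and let $\varepsilon(\lambda)\to0$. There are frequencies $\omega\in[1,2]^3$ in Model 3 such that, for every $\varphi\in\mathcal T$ and all large $\lambda$,

$$
\inf_{\phi\in\mathcal H}\big\{\ell(\varphi-\phi)+\Pi_\lambda(R(\phi))\big\}\le\mathcal V_\infty-\varepsilon(\lambda).
$$

In particular, the frequencies can be chosen so that $\operatorname{gap}(\lambda)\ge\varepsilon(\lambda)$ for all large $\lambda$.

*Proof.* We may assume that $\varepsilon$ is non-increasing and $\varepsilon(\lambda)\ge1/\lambda$. Any function satisfying (18) has $W^{i,q}$-norm $O(T^{1/q-1})$, which tends to zero. So we can choose a strictly increasing sequence $T_N\ge N$, for $N\geq3$, such that $\Pi_N(R)\le\varepsilon(N)$ whenever $R$ satisfies (18) with $T=T_N$. This choice does not involve $\omega$.

Apply Proposition 3.6 with $\delta(T)=\sqrt{\varepsilon(N-1)}$ for $T\in[T_N,T_{N+1})$. For $\lambda\in[N-1,N]$, the objective of $\phi^{T_N}$ is at most

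$$
\mathcal V_\infty-C^{-1}\sqrt{\varepsilon(N-1)}+\varepsilon(N).
$$

For large $N$, this is at most $\mathcal V_\infty-\varepsilon(\lambda)$. ∎

Finally, we check that the optimal values do converge in this example, and that the slow convergence affects the short rate itself.

**Corollary 3.8.** Consider Model 3 with the penalty $\operatorname{AF}^\lambda$.

1. For every $\omega\in[1,2]^3$ and $\varphi\in\mathcal T$, we have $\operatorname{gap}(\lambda)\to0$.
2. For every positive $\varepsilon(\lambda)\to0$ there is $\omega$ such that, for each $\varphi\in\mathcal T$ and all large $\lambda$, every near-minimizer $\phi^\lambda$ satisfies
$$\operatorname{dist}(\phi^\lambda(0),\mathcal C)\ge\varepsilon(\lambda).$$

*Proof.* Let $\phi$ have objective $\mathcal V_\infty-\Delta$ with $\Delta\ge0$, and put $t=\operatorname{dist}(\phi(0),\mathcal C)+\lambda^{-1/p}$. We claim that, for large $\lambda$,

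$$
\Delta\le Ct^\gamma, \tag{20}
$$

where $\gamma>0$ does not depend on $\omega$ or on $\varphi\in\mathcal T$.

It suffices to consider small $t$. Choose an arbitrage-free $\psi$ with $|\psi(0)-\phi(0)|\le t$. By Lemma 2.1, $\psi(0)$ is bounded uniformly in $\omega$ and $\varphi$. So are the corresponding $z$ and $W$ in (10), and hence so is the global solution $x$. Thus $\psi\in C_b^\infty$, and its primitive $\Psi$ stays in a fixed ball.

Let $\Lambda\ge1$ be a Lipschitz constant of $G$ on the unit neighbourhood of that ball. Put $U=\log(1/t)/(3\Lambda)$. Since $t\ge\lambda^{-1/p}$, we have $U+1\le\lambda^{1/\kappa}$ for large $\lambda$. Lemma 2.1 then gives $\int_0^U|R(\phi)|\le CUt$. By Gronwall's inequality and a continuity argument,

$$
|\Phi-\Psi|\le CUt\,e^{\Lambda U}\le t^{1/2}\qquad\text{on }[0,U].
$$

Splitting the norm at $U$ gives

$$
\mathcal V_\infty^{1/p}\le\|\varphi-\psi\|\le\|\varphi-\phi\|+Ct^{1/2}+Ce^{-U/p}.
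$$

This proves (20) with $\gamma=1/(3p\Lambda)$.

For (1), take near-minimizers along any sequence $\lambda\to\infty$. Their primitives are locally uniformly bounded, and their residuals tend to zero in $L^1_{\rm loc}$. Along any subsequence on which the bounded vectors $\phi^\lambda(0)$ converge, Gronwall's inequality shows that the primitives converge locally uniformly to a global Riccati solution. Every limit point of $\phi^\lambda(0)$ therefore lies in $\mathcal C$. So $t\to0$, and (20) gives $\operatorname{gap}(\lambda)\le2\Delta\to0$.

For (2), apply Theorem 3.7 to $(\varepsilon(\lambda)+\lambda^{-1/p})^{\gamma/2}$. By (20), every near-minimizer has

$$
t\ge C^{-1}(\varepsilon(\lambda)+\lambda^{-1/p})^{1/2}\ge\varepsilon(\lambda)+\lambda^{-1/p}
$$

for large $\lambda$. ∎

## 4 Conclusion

Theorem 3.7 shows that no rate can be added to the affine convergence theorem of [14], even with constants that depend on the diffusion and the target. Replacing the penalty by another regular family does not help. Theorems 2.4 and 3.3 give the exact worst-case rates for non-degenerate models whose real-valued factors mean-revert, apart from a possible semisimple unit root, provided that $\kappa>1$ or the volatility factors are uncoupled.

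The results concern the full affine hypothesis class, not a fixed network architecture. The lower bounds use stochastic volatility and targets near constant loadings that are negative on the volatility factor, so that non-explosion is a binding constraint. Mean-reverting Ornstein–Uhlenbeck factors, the type used in the experiments of [14], fall under (S) and have gap $O(1/\lambda)$ when $p=2$ and $\kappa=1$. The sharp rate for coupled volatility factors at $\kappa=1$ is not determined here.
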